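# The Predictive Variance of Deep Ensembles at Any Distance from the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of a deep ensemble is used to flag inputs that lie far from the training data. Finite-width descriptions of this variance, however, hold the input fixed while the width $h$ grows. We give a description that holds on the whole input space. For networks of any fixed depth with a smooth saturating or rectifying activation, we prove that the variance of an ensemble trained by gradient flow differs from its infinite-width limit by at most $C/h$ times the prior variance. The constant depends neither on the input nor on the training time. We then show that linearizing the network increases the variance by the kernel-noise variance of Kobayashi, Vilimelis Aceituno and von Oswald, up to an explicit remainder. For activations such as tanh this term grows like $|x|/h$. Far from the data, nonlinear training therefore erases the kernel noise to leading order.

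## 1 Introduction

A deep ensemble [1] measures its uncertainty by the disagreement between independently initialized networks. At infinite width this disagreement is explicit. Training follows the neural tangent kernel (NTK), and the trained network is a Gaussian process [2, 3]. Since ensembles serve to detect out-of-distribution (OOD) data, one would like to know how accurate this picture is at finite width on inputs that are arbitrarily unlike the training set.

Kobayashi, Vilimelis Aceituno and von Oswald [4] split the variance of a linearized ensemble into a part caused by the initial function and a part caused by the randomness of the NTK. Their Proposition 2.3 says that, on passing to nonlinear training, the sample variance changes by at most a constant multiple of this kernel noise. The variance bound is proved for one hidden layer, at one fixed input, and under the conjecture that the NTK moves by $O(1/h)$ during training. It does not determine the sign or the size of the change.

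Much is known at fixed inputs. Corrections of order $1/h$ were computed perturbatively in [5, 6], and Huang and Yau [7] proved the $1/h$ motion of the NTK, up to logarithms, for smooth activations. At initialization there are cumulant expansions [8], optimal Gaussian approximation rates [9], Edgeworth expansions [10] and a central limit theorem for the NTK [11]. After training, quantitative Gaussian limits are known for one hidden layer [12] and for finitely many gradient steps [13]. To our knowledge, none of the results on trained networks is uniform over unbounded inputs. There is an obstacle: training moves a first-layer preactivation at $x$ by about $|x|/\sqrt h$, so a Taylor expansion of the prediction in the parameters loses control as $|x|$ grows.

We make three contributions.

- We prove that the predictive distribution of a standard ensemble is within $O(1/h)$ of its infinite-width limit, uniformly over all inputs and training times. The depth is arbitrary, no conjecture is assumed, and the rate is optimal.
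- We determine the order of the kernel noise far from the data. For saturating activations it is unbounded at every large width, so the uniform bound is false for linearized ensembles.
- We replace the one-sided comparison of [4] by an identity with a remainder bound valid at all inputs. For saturating activations, the ratio that is only bounded in [4] tends to one far from the data.

## 2 Wide ensembles and their kernels

Consider a network with $L-1\ge1$ hidden layers of width $h$, input $x^0=x\in\mathbb R^{h_0}$ and scalar output $f(x,\theta)=z^L$:

$$z^{l+1}=\frac{\sigma}{\sqrt{h_l}}W^{l+1}x^l+b^{l+1},\qquad x^{l+1}=\phi(z^{l+1}).$$

Here $\sigma>0$, $h_l$ is the dimension of $x^l$, and the initial parameters $\theta_0$ are independent standard normals. All parameters follow gradient flow on $\frac12|f(\mathcal X,\theta)-\mathcal Y|^2$, where $\mathcal X=(x_j)_{j\le N}$. We write $f_t=f(\cdot,\theta_t)$.

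The NTK is $\Theta_\theta(x,x')=\nabla_\theta f(x,\theta)\cdot\nabla_\theta f(x',\theta)$. Let $\bar\Theta=\mathbb E\Theta_{\theta_0}$ and $\bar{\mathcal K}(x,x')=\mathbb E f_0(x)f_0(x')$, and let $\Theta_\infty$ and $\mathcal K$ be their limits as $h\to\infty$. A kernel without arguments is evaluated at $(\mathcal X,\mathcal X)$. The infinite-width predictor is

$$f^{\rm gp}_t(x)=g(x)+\Theta_\infty(x,\mathcal X)\Theta_\infty^{-1}(I-e^{-t\Theta_\infty})(\mathcal Y-g(\mathcal X)),\qquad g\sim\mathrm{GP}(0,\mathcal K).$$

Its variance is $\mathbb V^{\rm gp}_t(x)$. We omit the time index at $t=\infty$.

**Assumptions.** The smallest eigenvalue $\lambda$ of $\Theta_\infty$ is positive. The activation is smooth, each derivative of order at least one is bounded, and $\phi$ is of one of two types:

- *saturating*: $\phi$ is bounded and $\phi'>0$ (tanh, erf, logistic);
- *rectifying*: $\phi(z)/z$ has limits at $\pm\infty$, not both zero (softplus, GELU, SiLU).

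Put $\xi=(\sigma x/\sqrt{h_0},1)$ and $R=|\xi|$, and let $\xi_j$ correspond to $x_j$. Define

$$s(x)=1,\quad \nu(x)^2=\max_j\frac{(\xi\cdot\xi_j)^2}{R}\quad\text{(saturating)},\qquad\quad s(x)=R,\quad\nu(x)=0\quad\text{(rectifying)}.$$

The prior variance $\mathcal K(x,x)$ is comparable to $s(x)^2$, uniformly in $x$ (Lemma A.1).

Rare singular initializations can spoil moments after training. In [4] they are avoided by using samples of fixed size. We instead condition on the event

$$\mathcal G=\Big\{\lambda_{\min}(\Theta_{\theta_0})\ge\lambda/2,\quad \int_0^\infty|\dot\theta_t|\,dt\le h\Big\},$$

which involves neither $x$ nor $t$. Its complement has probability $O(h^{-\infty})$, meaning $O(h^{-m})$ for every $m$ (Lemma A.4). We write $\mathbb E_{\mathcal G}$ and $\mathbb V$ for mean and variance given $\mathcal G$.

All statements hold for $h\ge h_*$. The positive constants $h_*,c_0,C$ depend on $L,\sigma,\phi$ and the training data, but **not on $x$, $t$ or $h$**.

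### 2.1 Predictive variance of *linearized* ensembles at all inputs

Let $\mathcal Q_{\theta_0}=\Theta_{\theta_0}(x,\mathcal X)\Theta_{\theta_0}^{-1}$ and $\bar{\mathcal Q}=\bar\Theta(x,\mathcal X)\bar\Theta^{-1}$. Following [4], split the fully trained linearized model as

$$f^{\rm lin}(x)=\underbrace{f_0(x)+\bar{\mathcal Q}\,(\mathcal Y-f_0(\mathcal X))}_{f^a(x)}+\underbrace{(\mathcal Q_{\theta_0}-\bar{\mathcal Q})(\mathcal Y-f_0(\mathcal X))}_{\Xi(x)}.$$

The kernel-noise variance is $\mathbb V^{\rm ker}(x)=\mathbb V[\Xi(x)]$. It is the quantity approximated by $\mathbb V^c+\mathbb V^i$ in [4]. We do not assume that the NTK and the initial function are decorrelated.

**Proposition 2.1.** *For every $x$,*

$$\big|\mathbb V[f^{\rm lin}(x)]-\mathbb V^{\rm gp}(x)-\mathbb V^{\rm ker}(x)\big|\le\frac{Cs(s+\nu)}h,\tag{1}$$

$$\frac{c_0\nu^2-Cs^2}h\le\mathbb V^{\rm ker}(x)\le\frac{C(\nu^2+s^2)}h.\tag{2}$$

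The proof is in Appendix A.2.

### 2.2 Predictive distribution of *nonlinearly trained* ensembles at all inputs

Our main result says that $\nu$ plays no role under nonlinear training. Call a function *polynomially smooth* if it and all its derivatives grow at most polynomially.

**Proposition 2.2.** *For every polynomially smooth $\Phi:\mathbb R\to\mathbb R$,*

$$\sup_{x\in\mathbb R^{h_0}}\ \sup_{0\le t\le\infty}\Big|\mathbb E_{\mathcal G}\,\Phi\Big(\frac{f_t(x)}{s(x)}\Big)-\mathbb E\,\Phi\Big(\frac{f_t^{\rm gp}(x)}{s(x)}\Big)\Big|\le\frac{C_\Phi}h.$$

*In particular, for all $x$ and $t$,*

$$\big|\mathbb V[f_t(x)]-\mathbb V_t^{\rm gp}(x)\big|\le\frac{Cs(x)^2}h.\tag{3}$$

The proof, in Appendix A.1, never expands the test prediction in the hidden weights. We write training as a map that nearly preserves the Gaussian law of the parameters, followed by an explicit shift of the last layer. A change of variables removes the first map, and the network is exactly linear in the second.

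The two propositions give our strengthening of [4, Proposition 2.3].

**Proposition 2.3.** *For every $x$,*

$$\Big|\mathbb V[f^{\rm lin}(x)]-\mathbb V[f(x)]-\mathbb V^{\rm ker}(x)\Big|\le C\Big(s\sqrt{\mathbb V^{\rm ker}(x)/h}+\frac{s^2}h\Big).\tag{4}$$

*Suppose that $\phi$ is saturating and that the unit vector $e$ is not orthogonal to all training inputs. There is $\rho_0$, independent of $h$, such that for $x=\rho e$ with $\rho\ge\rho_0$,*

$$\mathbb V^{\rm ker}(x)\asymp\frac\rho h,\qquad \frac{\mathbb V[f^{\rm lin}(x)]-\mathbb V[f(x)]}{\mathbb V^{\rm ker}(x)}=1+O(\rho^{-1/2}).\tag{5}$$

*The constants in (5) may depend on $e$.*

*Proof.* Subtract (3) from (1), and use $\nu\le C(\sqrt{h\mathbb V^{\rm ker}}+s)$ from (2). This gives (4). Along the ray, $\nu^2\asymp\rho$ for large $\rho$, so (2) and (4) give (5). ∎

In particular $|\mathbb V[f]-\mathbb V[f^{\rm lin}]|\le2\mathbb V^{\rm ker}+Cs^2/h$ everywhere. Wherever $\mathbb V^{\rm ker}\gtrsim s^2/h$, which is the nondegeneracy used in [4], the discrepancy is $O(\mathbb V^{\rm ker})$. The conjecture assumed in [4] also holds in our setting (Appendix A.3).

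## 3 Consequences for out-of-distribution detection

### 3.1 Saturating networks

By (3), thresholding the ensemble variance gives the same decision as thresholding $\mathbb V^{\rm gp}$, at every input where $\mathbb V^{\rm gp}$ is more than $C/h$ away from the threshold. The linearized ensemble behaves differently. By (5), its excess variance is of order one at distance $\rho=h$, and

$$\sup_x\mathbb V[f^{\rm lin}(x)]=\infty,\qquad\text{whereas}\qquad\sup_x\mathbb V[f(x)]\le C.$$

A single tanh neuron gives some intuition, which the proofs do not use. At distance $\rho$ its preactivation $z$ has a nearly flat density of height about $1/\rho$, and training shifts it by $d\approx\rho/\sqrt h$. We have

$$\int\big[(\phi+d\phi')^2-\phi^2\big]=d^2\!\int\phi'^2,\qquad\int\big[\phi(z+d)^2-\phi(z)^2\big]\,\mathrm dz=0.$$

The linearized neuron gains a second moment of order $\rho/h$. The true neuron only moves its threshold.

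### 3.2 Rectifying networks

Here $\nu=0$. The standard, linearized and infinite-width variances agree up to $C(1+|x|^2)/h$ on the whole input space. Relative to the prior variance, linearization is therefore accurate at all distances.

### 3.3 Finitely many members

Proposition 2.2 with $\Phi(z)=z^4$ bounds the fourth moment. Hence the sample variance $\hat{\mathbb V}$ of $K\ge2$ independent runs, each conditioned on $\mathcal G$, satisfies

$$\mathbb E\big|\hat{\mathbb V}[f_t(x)]-\mathbb V^{\rm gp}_t(x)\big|\le Cs(x)^2\,(h^{-1}+K^{-1/2})$$

for all $x$ and $t$. If $K$ is polynomial in $h$, all runs lie in $\mathcal G$ with probability $1-O(h^{-\infty})$.

## 4 Conclusion

The infinite-width Gaussian process describes a standard ensemble to order $1/h$ at any distance from the data. The linearized ensemble carries additional kernel noise. For saturating networks this noise grows with the distance, and nonlinear training removes the growing part.

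The results have limits. We require more smoothness than [4] and do not cover ReLU. The depth and the training set are fixed. We do not compute the bounded coefficient of $1/h$ left in (3), and we do not treat the centered ensembles of [4], which depend jointly on the initial and trained weights.

## A Appendix

Write $\varepsilon=h^{-1/2}$ and $\theta=\theta_0$. For a random quantity, $Z=O(b)$ means $\|Z\|_{L^p}\le C_pb$ for every $p<\infty$, uniformly in $x$ and $t$. An event is *negligible* if its probability is $O(h^{-\infty})$.

We use the following standard Gaussian facts.

- The Poincaré inequality $\|F-\mathbb EF\|_{L^p}\le C_p\|\nabla F\|_{L^p}$ holds in every dimension.
- All $L^p$ norms of a Gaussian polynomial of fixed degree are comparable.
- Price's formula: $\frac{d}{du}\mathbb E_{\mathcal N(0,\Sigma_u)}G=\frac12\mathbb E_{\mathcal N(0,\Sigma_u)}\langle\dot\Sigma_u,\nabla^2G\rangle$. Thus the Gaussian mean of a polynomially smooth $G$ is polynomially smooth in the covariance, including at singular covariances.
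- The matrices $A^l=\varepsilon W^l$, $2\le l\le L-1$, have operator norm $O(1)$.

### A.1 Proof of Proposition 2.2

#### A.1.1 The forward pass at an arbitrary input

Put $X^0=\xi$ and $X^l=(\sigma\varepsilon x^l,1)$. Then $z_i^{l+1}=w_i\cdot X^l$, where $w_i$ is a row of weights together with its bias.

Write the output bias as $\varepsilon$ times a sum of $h$ independent standard normal trainable parameters. This changes neither the law of $f_t$, nor the NTK, nor $\mathcal G$. Now $\theta=(W,a)$, where $W$ collects all hidden parameters, $a\in\mathbb R^{2h}$, and

$$f=a\cdot X,\qquad X=\varepsilon(\sigma x^{L-1},\mathbf 1).$$

The vector $X$ is an isometric image of $X^{L-1}$, and we identify the two. Subscripts $j$ and $*$ refer to $x_j$ and to the test input. Define

$$\hat X=X_*/s,\qquad\mathcal L=\Delta_W-W\cdot\nabla_W,\qquad Y_j=(1-\mathcal L)X_j,\qquad\Gamma_j=\nabla X_j\nabla X_j^T,$$

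and likewise in each layer. Gaussian integration by parts gives

$$\bar{\mathcal K}(x,x_j)=\mathbb E[X_*\cdot X_j],\qquad\bar\Theta(x,x_j)=\mathbb E\big[X_*\cdot X_j+\langle\nabla X_*,\nabla X_j\rangle\big]=\mathbb E[X_*\cdot Y_j].\tag{6}$$

The last expression contains no derivative at the test input. Let $S^l$ consist of the Gram matrix of $\hat X^l,(X_j^l)_j,(Y_j^l)_j$ and the traces $\operatorname{tr}\Gamma^l_j$. Put $S=S^{L-1}$.

**Lemma A.1.** *For $l\ge1$ there is a deterministic $S^l_\infty$, independent of $h$ and bounded in $x$, such that $S^l=S^l_\infty+O(\varepsilon)$ and $\mathbb ES^l=S^l_\infty+O(\varepsilon^2)$. The limit $v_l$ of $|\hat X^l|^2$ is at least $c_0$.*

*Proof.* We use the usual layerwise recursion, as in [8], and check uniformity in $x$. Put $\psi(u)=\phi(su)/s$, so that $|\psi(u)|\le C(1+|u|)$. Direct differentiation gives

$$(1-\mathcal L)\phi(w\cdot X_j^l)=\phi(w\cdot X^l_j)+\phi'(w\cdot X^l_j)\,w\cdot Y^l_j-\phi''(w\cdot X^l_j)\big(|X_j^l|^2+w^T\Gamma^l_jw\big).\tag{7}$$

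Each entry of $S^{l+1}$ is a bounded constant plus $\sigma^2$ times an average over the $h$ rows $w$. The summand is either $\phi'(w\cdot X_j^l)^2(|X_j^l|^2+w^T\Gamma_j^lw)$, or a product of two factors chosen among $\psi(w\cdot\hat X^l)$, the $\phi(w\cdot X_j^l)$ and the expressions (7).

In the first layer, $Y_j^0=\xi_j$, $\Gamma_j^0=0$ and $|\phi(w\cdot\xi)|/s\le C(1+|w|)$. So $S^1$ is an average of independent terms with uniformly bounded moments, and both estimates hold.

For saturating $\phi$ we have $v_l\ge1$. For rectifying $\phi$ the limits obey $v_0=1$ and $v_{l+1}=s^{-2}+\sigma^2\mathbb E\psi(\sqrt{v_l}Z)^2$, with $Z$ standard normal. As $s\to\infty$, $\mathbb E\psi(\sqrt vZ)^2$ tends to a positive multiple of $v$, locally uniformly in $v>0$. Hence $v_l\ge c_0$.

For the induction step, note that $\|\nabla X_j^{l+1}\|_{op}\le C\varepsilon(|X_j^l|+\|W^{l+1}\|_{op}\|\nabla X_j^l\|_{op})$. Thus $\|\Gamma_j^l\|_{op}=O(\varepsilon^2)$ and $\|\Gamma_j^l\|_F=O(\varepsilon)$. The variable $w^T\Gamma^l_jw-\operatorname{tr}\Gamma^l_j$ is therefore $O(\varepsilon)$. Its conditional mean, given the lower layers and the projection of $w$ on the span of $\hat X^l,(X_k^l),(Y_k^l)$, is $O(\varepsilon^2)$. Replacing the quadratic forms by traces in the conditional mean of $S^{l+1}$ gives

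$$S^{l+1}=\Psi(S^l)+\zeta^l+O(\varepsilon^2),\qquad\mathbb E\zeta^l=0,\quad\zeta^l=O(\varepsilon).$$

Up to constants, the entries of $\Psi(S^l)$ are $\mathbb E[\psi(Z_0)^kG(Z',S^l)]$ with $k\le2$. Here $G$ is a fixed polynomially smooth function, and $(Z_0,Z')$ is Gaussian with the Gram matrix as covariance.

Condition on $Z_0=u$. Where $\operatorname{Var}Z_0\ge c_0/2$, the density of $Z_0$ and the conditional mean and covariance of $Z'$ are smooth in $S^l$. By Price's formula, $\Psi$ has bounded first and second derivatives in a neighborhood of $S^l_\infty$ of fixed size. No derivative falls on $\psi$, so these bounds are uniform in $x$. Elsewhere $\Psi$ grows polynomially, and $S^l$ leaves the neighborhood only on a negligible event. A second-order Taylor expansion completes the induction, with $S_\infty^{l+1}=\Psi(S_\infty^l)$. ∎

#### A.1.2 A calculus for the training inputs

We use a version of Yang's tensor programs [14]. The *generators* are $\mathbf 1\in\mathbb R^h$ and the vector blocks of $\theta$: the columns of $W^1$, the hidden biases, and the two halves of $a$. We also allow the vectors and matrices of finitely many independent copies of $\theta$. A *program vector* is built from the generators by a fixed finite sequence of the following operations:

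1. coordinatewise polynomially smooth maps, and linear combinations with bounded deterministic coefficients;
2. multiplication by a matrix $A^l$ or its transpose;
3. the averaging $u\mapsto\langle u\rangle\mathbf 1$, where $\langle u\rangle=h^{-1}\sum_iu_i$;
4. integration over one of the copies.

A *program scalar* is an average $\langle u\rangle$ of a program vector. A *program field* is a vector in parameter space whose vector blocks are $\varepsilon u$ and whose matrix blocks are finite sums of terms $\varepsilon^2uu'^T$, possibly integrated over copies. Products of vectors are coordinatewise, and $\nabla_V$ is the derivative in direction $V$.

For a function $Z$ of $\theta$, let $Z^+$ be the supremum of its norm over the open unit ball around $\theta$ and over any time or interpolation parameters. Write $Z\prec b$ if $Z^+=O(h^\eta b)$ for every $\eta>0$. We measure program vectors in $\ell^\infty$ and fields in Euclidean norm.

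**Lemma A.2.**

*(a) The entries of a program vector are $O(1)$. This remains true, uniformly in $x$, if $\hat x=x_*^{L-1}/s$ is allowed as a further generator.*

*(b) Let $V,V'$ be program fields and $\omega$ a program scalar. For a program vector, scalar or field $Q$, the derivative $\varepsilon^{-1}\nabla_VQ$ is an object of the same kind. So is the derivative of $Q$ along blocks of $\theta$ or of a copy. Moreover $\varepsilon^{-1}\nabla\omega$ is a program field, and*

$$V\cdot V',\qquad\varepsilon\,\theta\cdot V,\qquad\varepsilon^{2-k}\operatorname{tr}(\nabla V_1\cdots\nabla V_k)$$

*are program scalars, for any program fields $V_1,\dots,V_k$.*

*(c) Program objects are $\prec1$. For a program scalar or field $Q$, $k\ge1$ and $1\le\rho\le\sqrt h$, we have $\sup_{|D|\le\rho}\|\nabla^kQ(\theta+D)\|_{op}\prec\varepsilon\rho^{C}$, where $C=C(Q,k)$.*

*Proof.* (a) As in Golikov and Yang [15], we bound all derivatives at once. Call a vector *tame* if its entries, and their partial derivatives of each fixed order in the entries of the matrices $A$, are $O(1)$ uniformly in the indices. Vectors with $O(1)$ entries that are independent of the matrices are tame. Operations 1, 3 and 4 preserve tameness.

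For operation 2 it suffices, by the product rule, to show that $\sum_jA_{ij}u_j=O(1)$ for tame $u$. For even $p$, its $p$-th moment is

$$\sum_{j_1,\dots,j_p}\mathbb E[A_{ij_1}\cdots A_{ij_p}u_{j_1}\cdots u_{j_p}].$$

Integrate by parts. Each $A_{ij_k}$ is either paired with another such factor, which identifies two indices and yields $1/h$, or differentiates the product of the $u$'s, which also yields $1/h$. There are as many factors $1/h$ as free indices, so the sum is bounded. Transposes are treated identically.

To include $\hat x$, write $X_*^{l-1}/|X_*^{l-1}|=e=(\varepsilon\hat u,e_0)$ for $2\le l\le L-1$. Realize the layers successively as

$$[W^l,b^l]=[W',b']+d\,e^T,\qquad d=n^l-[W',b']e,$$

with fresh independent standard Gaussians $W',b',n^l$. This has the correct law, and $z_*^l=|X_*^{l-1}|n^l$. So the whole test forward pass is independent of all the matrices $A'=\varepsilon W'$.

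The entries of $x_*^l/s$ are $O(1)$. So are those of $\hat u$, because $|\hat u_i|\le\sqrt h$ always and $|\hat X^{l-1}|^2\ge c_0/2$ outside a negligible event. Hence $d=n^l-A'\hat u-e_0b'$ is tame with respect to the $A'$. Finally,

$$A^lu=A'u+\langle\hat uu\rangle d,\qquad(A^l)^Tu=A'^Tu+\langle du\rangle\hat u,\qquad b^l=b'+e_0d,$$

so every vector of the enlarged program is tame.

(b) Use induction over the operations, renaming integrated copies when necessary. The derivative of a generator along $V$ is a vector block $\varepsilon u$, or zero. Differentiating the matrix in $Au''$ along a block $\varepsilon^2uu'^T$ gives $\varepsilon\langle u'u''\rangle u$. Differentiating along $\theta$ or a copy replaces a generator or matrix by itself or by its copy. The chain rule does the rest.

The same induction shows that $\varepsilon(\nabla u)^Tu'$ is a field. In the matrix step it produces the block $\varepsilon^2u'u^T$ and the term $\varepsilon(\nabla u)^TA^Tu'$. Taking $u'=\mathbf 1$ gives the claim on $\nabla\omega$.

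The two inner products are computed block by block. The trace equals $\mathbb E_{\theta'}[\theta'\cdot\nabla V_1\cdots\nabla V_k\theta']$ for a fresh copy $\theta'$. Here $\nabla V_k\theta'$ is a field, each further factor contributes $\varepsilon$, and the last inner product contributes $\varepsilon^{-1}$.

(c) At $\theta$ itself, (a) and a union bound give $\|u\|_\infty=O(h^\eta)$ for every $\eta>0$. We claim that on the ball of radius $\rho+1$, both $\|u\|_\infty$ and the norms of the $\nabla^ku$ as multilinear maps into $\ell^2$ are $O(h^\eta\rho^C)$. For operation 1 use the chain rule and $|uu'|\le|u||u'|$. Operations 3 and 4 do not increase these bounds. For operation 2, a term in which the matrix is differentiated is at most $\varepsilon|u|\le\|u\|_\infty$ or $\varepsilon\|\nabla^{k-1}u\|$, and the remaining term is at most $\|A\|_{op}\|\nabla^ku\|$. The sup norm of $Au$ is then bounded by its value at $\theta$ plus $(\rho+1)\sup\|\nabla(Au)\|$. The normalization of scalars and fields supplies the factor $\varepsilon$. ∎

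From now on all objects depend on $\theta$ alone. A *$\mathcal P$-scalar* is a polynomial in finitely many variables $(\omega-\mathbb E\omega)/\varepsilon$, where the $\omega$ are program scalars. Its coefficients are deterministic and bounded in $h$ and $t$. Examples are the program scalars themselves and the entries of

$$r=f(\mathcal X,\theta)-\mathcal Y,$$

since $\varepsilon f_j$ is a centered program scalar. The $\mathcal P$-vectors and $\mathcal P$-fields are finite combinations of program vectors or fields with $\mathcal P$-scalar coefficients. Put $\mathcal P_k=\varepsilon^k\mathcal P$.

By Lemma A.2 and the Poincaré inequality, scalars and fields in $\mathcal P_k$ are $O(\varepsilon^k)$, and all elements of $\mathcal P_k$ are $\prec\varepsilon^k$. The class $\mathcal P_k$ is stable under derivatives along $\mathcal P$-fields. It is also stable under the Gaussian divergence

$$\delta(V)=\theta\cdot V-\operatorname{tr}\nabla V,$$

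because $\mathbb E\delta(V)=0$ and $\delta(pV)=p\,\delta(V)-\nabla_Vp$.

**Lemma A.3.** *For a $\mathcal P$-field $U$, a program object $Q$ and $k\ge0$, the derivative $\partial_\tau^kQ(\theta+\tau U)$ belongs to $\mathcal P_k$ at $\tau=0$. It is $\prec\varepsilon^k$ uniformly in $\tau\in[0,1]$.*

*Proof.* The first claim follows by applying the differentiation rule of Lemma A.2(b) $k$ times with the direction held fixed. For the second, use induction over the operations, for all $k$ at once. Only operation 2 needs an argument. There, the operator norm bound on the matrix and $|u|\le\sqrt h\|u\|_\infty$ give $\partial_\tau^k(Au)\prec\varepsilon^{k-1}$ for every $k$. Use this bound for $k+1$ and integrate from $\tau=0$. ∎

Thus Taylor's formula along $\mathcal P$-fields holds to every order.

Let $\iota(W,a)=(W,-a)$. A scalar is *even* or *odd* if $\omega\circ\iota=\pm\omega$, and a field if $V\circ\iota=\pm\iota V$. Parities multiply under inner products, directional derivatives and the traces above, and $\delta$ preserves parity. An odd program scalar is centered, so **it belongs to $\mathcal P_1$**.

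A *fluctuation* is an even program scalar $\kappa$ with $\mathbb E\kappa=O(\varepsilon^2)$. It belongs to $\mathcal P_1$. The gradients $g_j=\nabla f_j$ are odd program fields. By (6) and Lemma A.1, the entries of $\Theta_\theta-\Theta_\infty$ are fluctuations. Define

$$\mathcal E=\Big\{\sum P(r)\,\kappa\Big\}+\mathcal P_2\ \subset\ \mathcal P_1.$$

Here and below, sums are finite and $P$ denotes polynomials with bounded deterministic coefficients.

#### A.1.3 The training trajectory

Put $D_t(\theta)=\theta_t-\theta$ and $c=-\Theta_\infty^{-1}(I-e^{-t\Theta_\infty})r$. The expansion below is in the spirit of the neural tangent hierarchy [7]. We need it in parameter space and with one derivative.

**Lemma A.4.** *For every $m$ there is a $\mathcal P$-field*

$$\tilde D_t\in\sum_j(c_j+e_j)g_j+\varepsilon\sum P(r)V+\mathcal P_2,\tag{8}$$

*with $e_j\in\mathcal E$ and even program fields $V$, that has the following property. Outside a negligible event, the ball of radius $1/2$ around $\theta$ lies in $\mathcal G$, and on this ball*

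$$\sup_t\big(|D_t-\tilde D_t|+\|\nabla D_t-\nabla\tilde D_t\|_{op}\big)\le\varepsilon^m.$$

*Proof.* On pairs of continuous paths, with norm $\sup_t|D_t|+\sup_te^{\lambda t/2}|\varrho_t|$, define $\mathcal T(D,\varrho)=(D',\varrho')$ by

$$\varrho'_t=e^{-t\Theta_\infty}r-\int_0^te^{-(t-u)\Theta_\infty}(\Theta_{\theta+D_u}-\Theta_\infty)\varrho_u\,du,\qquad D'_t=-\int_0^t\sum_j\varrho'_{j,u}\,g_j(\theta+D_u)\,du.$$

A fixed point is the gradient flow together with its residual, because $f(\mathcal X,\theta+D_t)-\mathcal Y-\varrho_t$ starts at zero and has zero derivative.

Fix a small $\eta>0$. By Lemma A.2(c), the following holds outside a negligible event, for all base points in the unit ball around $\theta$. We have $|r|,|g_j|\le h^{\eta/3}$. Within distance $h^\eta$, the difference $\Theta-\Theta_\infty$ and the first two derivatives of $\Theta$ and $g_j$ are at most $\varepsilon h^{C\eta}$.

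Hence $\mathcal T$ maps the ball of radius $h^\eta$ into its interior and contracts by the factor $\varepsilon^{1/2}$. The trajectory has length at most $h^\eta$, so the base point lies in $\mathcal G$. The first two derivatives of $\mathcal T$ in $(\theta,D,\varrho)$ are at most $h^{C\eta}$. By the implicit function theorem, those of the fixed point in $\theta$ are at most $h$.

Now iterate $\mathcal T$ from $(\sum c_jg_j,\,e^{-t\Theta_\infty}r)$, at each step replacing $\Theta_{\theta+D}$ and $g_j(\theta+D)$ by Taylor polynomials in $D$ of high degree. Time integration acts only on deterministic coefficients. So all iterates are in $\mathcal P$, and the coefficients of $\varrho$ decay like $e^{-\lambda t/2}$.

The form (8) is preserved. Indeed, $\nabla_{g_k}\Theta$ is $\varepsilon$ times an odd scalar, so the Taylor polynomial of $\Theta_{\theta+D}-\Theta_\infty$ has entries in $\mathcal E$. This gives $\varrho'_t\in e^{-t\Theta_\infty}r+\mathcal E$. The Taylor polynomial of $g_j(\theta+D)$ lies in $g_j+\sum_kc_k\nabla_{g_k}g_j+\mathcal P_2$, and $\nabla_{g_k}g_j$ is $\varepsilon$ times an even field.

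By Lemma A.3 and contraction, for any $m'$ a finite number of steps gives $\sup_t|D_t-\tilde D_t|\le\varepsilon^{2m'}$ on the unit ball, outside a negligible event. The second derivative of this difference is at most $2h$. A difference quotient with step $\varepsilon^{m'}$ then bounds its first derivative by $Ch\varepsilon^{m'}$ on the smaller ball. Take $m'=m+3$. ∎

#### A.1.4 A change of variables

The key objects are the odd program fields

$$v_j=g_j-(0,Y_j)=(\nabla_Wf_j,\ \mathcal LX_j).$$

Since $f_j=a\cdot X_j$ and $X_j$ does not depend on $a$, they are exactly divergence free:

$$\delta(v_j)=-\mathcal Lf_j+a\cdot\mathcal LX_j=0.\tag{9}$$

Fix $t<\infty$ and a large $m$. With $e_j$ from (8), put

$$B=\sum_j(c_j+e_j)Y_j,\qquad U=D_t-(0,B),\qquad\tilde U=\tilde D_t-(0,B),\qquad\vartheta=\theta+U.$$

The hidden weights of $\vartheta$ are the trained ones. Therefore, for every $x$, we have the exact identity

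$$f_t(x)=f(x,\vartheta)+X_*(\vartheta)\cdot B(\theta).\tag{10}$$

The Gaussian Jacobian of $\theta\mapsto\theta+\tau U$, as in Ramer's formula [16], is

$$J_\tau=\det(I+\tau\nabla U)\exp\big(-\tau\,\theta\cdot U-\tfrac12\tau^2|U|^2\big).$$

**Lemma A.5.** *There is a cutoff $0\le\chi\le1$, supported in $\mathcal G$ and equal to one outside a negligible event, on whose support $J_1\in[\frac12,2]$ and $J_1=1+e_0+O(\varepsilon^2)$ with $e_0\in\mathcal E$. For every smooth $F$ with $|F|\le(h+|\theta|)^C$,*

$$\mathbb E[\chi J_1F(\vartheta)]=\mathbb EF(\theta)+O(h^{-\infty}).\tag{11}$$

*The error does not depend on the derivatives of $F$.*

*Proof.* Call a field an *$\mathcal E$-field* if it lies in $\sum e_jv_j+\varepsilon\sum P(r)V+\mathcal P_2$ for some $e_j\in\mathcal E$ and even program fields $V$. Then $\tilde U=\sum c_jv_j+U_1$, where $U_1$ is an $\mathcal E$-field.

*Terms of order one and two.* By (9), the even scalar $\nabla_{v_j}r_k=v_j\cdot g_k$ has mean $\mathbb E[f_k\delta(v_j)]=0$. It is therefore a fluctuation. For an even field $V$, the scalar $\nabla_Vr_k$ is odd. For a fluctuation $\kappa$, the derivative $\nabla_{v_j}\kappa$ is $\varepsilon$ times an odd scalar. Consequently

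$$\nabla_{\tilde U}r_k\in\mathcal E,\qquad\nabla_{v_j}\mathcal E\subset\mathcal P_2,\qquad\nabla_{\tilde U}\mathcal E\subset\mathcal P_2.\tag{12}$$

The divergence of an $\mathcal E$-field lies in $\mathcal E$. Indeed, $\delta(e_jv_j)=-\nabla_{v_j}e_j\in\mathcal P_2$, and $\delta(\varepsilon P(r)V)\in P(r)\,\varepsilon\delta(V)+\mathcal P_2$, where $\varepsilon\delta(V)$ is a fluctuation. Also $\delta(c_jv_j)=-\nabla_{v_j}c_j\in\mathcal E$. Hence $\delta(\tilde U)\in\mathcal E$.

Next, $\nabla_{\tilde U}\tilde U$ is an $\mathcal E$-field, by (12) and because $\nabla_{v_k}v_j$ is $\varepsilon$ times an even field. Differentiating the definition of $\delta$ gives the standard commutation relation [17]

$$|\tilde U|^2+\operatorname{tr}(\nabla\tilde U)^2=\nabla_{\tilde U}\delta(\tilde U)-\delta(\nabla_{\tilde U}\tilde U).\tag{13}$$

So the left side lies in $\mathcal E$.

*Higher traces.* Write $U_1=\sum p_\alpha V_\alpha$ with $p_\alpha\in\mathcal P_1$ and program fields $V_\alpha$. Then $\nabla\tilde U=F_0+F_1+F_2$, where

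$$F_0=\sum v_j\nabla c_j^T,\qquad F_1=\sum V_\alpha\nabla p_\alpha^T,\qquad F_2=\sum c_j\nabla v_j+\sum p_\alpha\nabla V_\alpha.$$

Both $F_1$ and $F_2$ map $\mathcal P_k$-fields to $\mathcal P_{k+1}$-fields. We claim that $\operatorname{tr}(\nabla\tilde U)^k\in\mathcal P_2$ for $k\ge3$. Expand the power into words.

- The trace of a word containing $F_0$ is a sum of products of factors $\nabla c_i\cdot Mv_j$, where $M$ is a word of length $n\ge0$ in $F_1,F_2$. Such a factor lies in $\mathcal P_{\max(n,1)}$. There are either at least two factors, or one factor with $n\ge2$.
- A word containing $F_1$ but not $F_0$ has trace in $\mathcal P_k$.
- By Lemma A.2(b), $\operatorname{tr}F_2^k\in\mathcal P_{k-2}$. For $k=3$, the terms containing some $p_\alpha$ gain a factor $\varepsilon$. The others do too, since $\operatorname{tr}(\nabla v_i\nabla v_j\nabla v_{j'})$ is $\varepsilon$ times an odd scalar.

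*The determinant.* In operator norm, $F_0\prec1$, while $F_0^2,F_1,F_2\prec\varepsilon$. Hence $(\nabla\tilde U)^2\prec\varepsilon$. Outside a negligible event, on the unit ball, the spectral radius of $\nabla\tilde U$ is at most $\varepsilon^{1/3}$, and

$$(I+\tau\nabla\tilde U)^{-1}=(I-\tau\nabla\tilde U)\big(I-\tau^2(\nabla\tilde U)^2\big)^{-1}$$

has norm at most $\sqrt h$. The dimension is $O(\varepsilon^{-4})$, so the terms of order $k\ge21$ in the series of $\log\det$ sum to at most $C\varepsilon^3$. For large $m$, replacing $\tilde U$ by $U$ changes $\log J_\tau$ by at most $\varepsilon^3$ on the ball of radius $1/2$. There, up to an error of at most $C\varepsilon^3$,

$$\log J_\tau\in-\tau\delta(\tilde U)-\tfrac12\tau^2\big(|\tilde U|^2+\operatorname{tr}(\nabla\tilde U)^2\big)+\mathcal P_2\ \subset\ \mathcal E.$$

Thus there is a bounded set $\Omega$ with negligible complement, whose $1/2$-neighborhood lies in $\mathcal G$ and satisfies the preceding estimates. On this neighborhood we may also assume $J_\tau\in[\frac12,2]$, $|U|\le h$ and $\|(I+\tau\nabla U)^{-1}\|_{op}\le h$. Put $\chi=\max(0,1-4\operatorname{dist}(\cdot,\Omega))$. Exponentiating gives the expansion of $J_1$.

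*Proof of (11).* Let $\mathfrak p$ be the Gaussian density. The transport formula for the local diffeomorphisms $\theta\mapsto\theta+\tau U$ reads

$$\partial_\tau\big[F(\theta+\tau U)J_\tau\mathfrak p\big]=\operatorname{div}\big[F(\theta+\tau U)J_\tau\mathfrak p\,(I+\tau\nabla U)^{-1}U\big].$$

Integrate against $\chi$ and over $\tau\in[0,1]$, and move the divergence onto $\chi$. We have $|\nabla\chi|\le4$, and $\nabla\chi$ vanishes outside a negligible event. All other factors are polynomially bounded. Hence $\mathbb E[\chi J_1F(\vartheta)]=\mathbb E[\chi F]+O(h^{-\infty})$, which gives (11). ∎

#### A.1.5 Cancellation of the terms of order $h^{-1/2}$

Let $X_\alpha$ range over $\hat X,X_1,\dots,X_N$. Call $G$ *admissible* if it is a polynomially smooth function of $(a\cdot X_\alpha)_\alpha$ and $S$, with bounds uniform in $h,x,t$. Its mean over $a$ is then a polynomially smooth function $\bar G(S)$.

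**Lemma A.6.** *Let $G$ be admissible, $\kappa$ a fluctuation, and $(0,Z)$ an even program field. Then*

$$\mathbb EG=\bar G(S_\infty)+O(\varepsilon^2),\qquad\mathbb E[\kappa G]=O(\varepsilon^2),\qquad\mathbb E[(\hat X\cdot Z)G]=O(\varepsilon).$$

*Proof.* The first claim follows from Lemma A.1 and Taylor's formula.

For the second, fix $W$ and put $a_\rho=\rho a+\sqrt{1-\rho^2}a'$, with $a'$ an independent copy. The $k$-th derivative in $\rho$ of $\mathbb E_{a,a'}[\kappa(a)G(a_\rho)]$ is $\mathbb E_{a,a'}\langle\nabla_a^k\kappa(a),\nabla_a^kG(a_\rho)\rangle$. Expand to second order between $\rho=0$ and $\rho=1$.

- The value at $0$ has expectation $\mathbb E[\kappa\bar G(S)]=\bar G(S_\infty)\mathbb E\kappa+O(\varepsilon^2)=O(\varepsilon^2)$.
- The first derivative at $0$ vanishes, because $\nabla_a\kappa$ is an odd function of $a$.
- The second derivative is a sum of means of terms $\nabla_a^2\kappa[X_\alpha,X_\beta]\,\partial_\alpha\partial_\beta G$. The directions $(0,X_\alpha)$ are fields built with the extra generator $\hat x$. By Lemma A.2(a) and the differentiation rule in (b), these terms are $O(\varepsilon^2)$.

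For the third claim, use the same interpolation to first order. The function $\hat X\cdot Z$ is odd in $a$, and its derivatives along $(0,X_\alpha)$ are $O(\varepsilon)$. ∎

*Proof of Proposition 2.2.* We first express $J_1$ and $B$ through $\vartheta$. Errors in this step are measured in $L^p(\chi\,d\mathbb P)$. By Lemmas A.2(c) and A.4, program objects at $\vartheta$ and at $\theta+\tilde U$ agree to high order, so Lemma A.3 applies.

The scalar $\nabla^2r_i[v_j,v_k]$ is $\varepsilon$ times an odd scalar. Together with (12), this gives

$$r_i(\vartheta)\in r_i(\theta)+\mathcal E+O(\varepsilon^2),\qquad\kappa(\vartheta)=\kappa(\theta)+O(\varepsilon^2)$$

for each fluctuation $\kappa$. Write $\nabla_{v_k}Y_j=\varepsilon Z_{jk}$. Then $(0,Z_{jk})$ is an even program field, and

$$Y_j(\vartheta)=Y_j(\theta)+\varepsilon\sum_kc_kZ_{jk}(\theta)+O(\varepsilon^2),\qquad Z_{jk}(\vartheta)=Z_{jk}(\theta)+O(\varepsilon).$$

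Hence there are $e_0',\dots,e_N'$ of the form $\sum P(r)\kappa$ such that

$$J_1^{-1}=1+e_0'(\vartheta)+O(\varepsilon^2),\qquad B(\theta)=\Big[\sum_j(c_j+e_j')Y_j-\varepsilon\sum_{j,k}c_jc_kZ_{jk}\Big](\vartheta)+O(\varepsilon^2).$$

Define

$$\Lambda_0=a\cdot\hat X+\sum_jc_j\,\hat X\cdot Y_j,\qquad\Lambda=\Lambda_0+\sum_je_j'\,\hat X\cdot Y_j-\varepsilon\sum_{j,k}c_jc_k\,\hat X\cdot Z_{jk}.$$

These functions and $|\hat X|$ are $O(1)$ and at most $(h+|\theta|)^C$, uniformly in $x$. Applying (11) to even powers, and using $J_1\ge\frac12$, shows that $\Lambda(\vartheta)$ and $|\hat X(\vartheta)|$ are $O(1)$ as well. By (10), $f_t(x)/s=\Lambda(\vartheta)+O(\varepsilon^2)$.

On $\mathcal G$ we have $|f_t(x)|/s\le(h+|\theta|)^C$, so we may replace the indicator of $\mathcal G$ by $\chi$. Another use of (11) gives

$$\mathbb E_{\mathcal G}\Phi(f_t(x)/s)=\mathbb E\big[\chi J_1\,\big((1+e_0')\Phi(\Lambda)\big)(\vartheta)\big]+O(\varepsilon^2)=\mathbb E[(1+e_0')\Phi(\Lambda)]+O(\varepsilon^2).$$

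Since $e_0'$ and $\Lambda-\Lambda_0$ are $O(\varepsilon)$, the right side equals

$$\mathbb E\Phi(\Lambda_0)+\mathbb E[e_0'\Phi(\Lambda_0)]+\mathbb E[(\Lambda-\Lambda_0)\Phi'(\Lambda_0)]+O(\varepsilon^2).$$

The second and third terms are $O(\varepsilon^2)$ by Lemma A.6. The same lemma and (6) show that the first is $\mathbb E\Phi(f^{\rm gp}_t(x)/s)+O(\varepsilon^2)$.

On $\mathcal G$ the flow converges, so dominated convergence covers $t=\infty$. Taking $\Phi(z)=z$ and $\Phi(z)=z^2$ gives (3). ∎

### A.2 Proof of Proposition 2.1

#### A.2.1 The tangent kernel at the test input

Put $H_j=\nabla X_*\nabla X_j^T$, so that $\Theta_\theta(x,x_j)=X_*\cdot X_j+a^TH_ja$. Define $H_j^l$ likewise in layer $l$, and put

$$\gamma_j=\Theta_\theta(x,x_j)-\bar\Theta(x,x_j),\qquad d_j=\mathbb E_a\gamma_j,\qquad u_j=\operatorname{tr}H_j^1-\mathbb E\operatorname{tr}H_j^1.$$

We write $O_2$ for a bound in $L^2$.

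**Lemma A.7.** *We have*

$$\|H_j\|_F,\ u_j,\ \gamma_j=O_2(\varepsilon(s+\nu)),\qquad|H_jX_\alpha|+|H_j^TX_\alpha|=O_2(\varepsilon^2(s+\nu)),\tag{14}$$

$$d_j=\pi_ju_j+O_2(\varepsilon s+\varepsilon^2\nu),\tag{15}$$

*where $|\pi_j|\le C$. For saturating $\phi$, also $\pi_j\ge c_0$. For rectifying $\phi$, the bounds hold in every $L^p$.*

*Proof.* Drop the index $j$ from $H$, $u$ and $d$. Let $E_*$ and $E_j$ be the diagonal matrices of $\phi'(z_*^{l+1})$ and $\phi'(z_j^{l+1})$. Apart from zero rows and columns,

$$H^{l+1}=\sigma^2\varepsilon^2E_*\big[(X_*^l\cdot X_j^l)I+W^{l+1}H^l(W^{l+1})^T\big]E_j,\qquad H^0=0.\tag{16}$$

In particular $H^1$ is diagonal, with independent entries $\sigma^2\varepsilon^2(\xi\cdot\xi_j)\phi'(w_i\cdot\xi)\phi'(w_i\cdot\xi_j)$.

For rectifying $\phi$, (16) gives $\|H^l\|_{op}=O(\varepsilon^2s)$. The bounds on $H$ and $u$ in (14) follow.

For saturating $\phi$, the derivative $\phi'$ is bounded and integrable, so $\mathbb E\phi'(w\cdot\xi)^2\le C/R$. Thus $\|H^1\|_F$ and $u$ are $O_2(\varepsilon\nu)$. By (16),

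$$H^l=T_*H^1T_j^T+H',\qquad\|H'\|_{op}=O(\varepsilon^2),\tag{17}$$

where $T_*$ and $T_j$ are products of matrices $\sigma EA$. Condition on the first layer. Its activations are then bounded deterministic vectors. The operator norms of $T_*$ and $T_j$ are conditionally $O(1)$. By the tameness argument of Lemma A.2(a), the entries of $T_j^TX_\alpha^l$ and $T_*^TX^l_\alpha$ are conditionally $O(\varepsilon)$. All these constants are independent of the first layer. Hölder's and Minkowski's inequalities bound the conditional $L^2$ norms of $\|T_*H^1T_j^T\|_F$ and $|T_*H^1T_j^TX_\alpha^l|$ by $C\|H^1\|_F$ and $C\varepsilon\|H^1\|_F$ respectively. The transpose is treated in the same way. This proves the bounds on $H$ in (14), in every layer.

We turn to the trace. Integration by parts and Lemma A.1 give

$$\mathbb E\operatorname{tr}H^1=\mathbb E[X_*^1\cdot(Y_j^1-X_j^1)]=O(s).$$

For $l\ge1$, given the lower layers, $\operatorname{tr}H^{l+1}$ is an average of $h$ independent copies of

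$$\sigma^2\phi'(w\cdot X^l_*)\phi'(w\cdot X^l_j)\,\big(X^l_*\cdot X^l_j+w^TH^lw\big).$$

Its conditional standard deviation is at most $C\varepsilon(|X_*^l\cdot X_j^l|+|\operatorname{tr}H^l|+\|H^l\|_F)$. Its conditional mean is $q^l(X^l_*\cdot X^l_j+\operatorname{tr}H^l)$ plus an error, where

$$q^l=\sigma^2\mathbb E_w[\phi'(w\cdot X_*^l)\phi'(w\cdot X_j^l)].$$

For rectifying $\phi$ the error is at most $C\|H^l\|_{op}$, by projecting $w$ as in Lemma A.1. For saturating $\phi$ it is at most $C\max_{\alpha,\beta}|(X^l_\alpha)^TH^lX^l_\beta|$, by two integrations by parts. In both cases it is $O_2(\varepsilon^2(s+\nu))$.

The factor $q^l$ is bounded. It equals a deterministic number plus $O(\varepsilon)$, by the argument used for $\Psi$ with $\phi'(s\,\cdot)$ in place of $\psi$. For saturating $\phi$ we have $q^l\ge c_0$, since $\phi'>0$ and the features have bounded norm. By induction,

$$\operatorname{tr}H^l=m_l+q^1\cdots q^{l-1}u+O_2(\varepsilon s+\varepsilon^2\nu)$$

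with deterministic $m_l=O(s)$. This gives (15), with $\pi=q^1\cdots q^{L-2}$, up to an additive constant. That constant is within the error, because $\mathbb Ed=0$ and $\mathbb E[\pi u]=\operatorname{Cov}(\pi,u)=O(\varepsilon^2(s+\nu))$.

Finally, $\gamma_j=d+a^THa-\operatorname{tr}H$, which gives the bound on $\gamma_j$. In the rectifying case each step holds in $L^p$, by the moment inequality for independent sums. ∎

#### A.2.2 The variance decomposition

Put $\hat c=-\Theta_\theta^{-1}r$ and $\bar c=-\bar\Theta^{-1}r$. Then

$$\Xi=\gamma\cdot\bar c+\gamma\cdot(\hat c-\bar c)+\bar\Theta(x,\mathcal X)(\hat c-\bar c).\tag{18}$$

By (6), $\bar\Theta(x,\mathcal X)=O(s)$. On $\mathcal G$,

$$\hat c-\bar c=\bar\Theta^{-1}(\Theta_\theta-\bar\Theta)\bar\Theta^{-1}r+O(\varepsilon^2)=O(\varepsilon).$$

Let $G$ be $1$ or $f^a(x)/s$. We claim that

$$\mathbb E_{\mathcal G}[\Xi G]=O(\varepsilon^2(s+\nu)).\tag{19}$$

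For the last term of (18) this follows from Lemma A.6. For the middle term it follows from (14) and Cauchy–Schwarz. In the first term we may drop the conditioning, again by (14). With the admissible functions $G_j=\bar c_jG$, integration by parts in $a$ and $\mathbb Ed_j=0$ give

$$\mathbb E[\gamma_jG_j]=\mathbb E\big[d_j(\bar G_j(S)-\bar G_j(S_\infty))\big]+\sum_{\alpha,\beta}\mathbb E\big[X_\alpha^TH_jX_\beta\,\partial_\alpha\partial_\beta G_j\big].$$

Both terms have the required size by Lemmas A.1 and A.7.

By (19), the covariance of $f^a(x)$ and $\Xi$ is $O(\varepsilon^2s(s+\nu))$. By (6) and Lemma A.1, $\mathbb V[f^a(x)]=\mathbb V^{\rm gp}(x)+O(\varepsilon^2s^2)$. This proves (1).

For the upper bound in (2), note that $|\Xi|\le C|\gamma||r|+O(\varepsilon s)$ on $\mathcal G$. For rectifying $\phi$, use Hölder's inequality. For saturating $\phi$, condition on $W$. Then $r$ is Gaussian with bounded mean and covariance, and $\gamma$ is quadratic in $a$. Hence $\mathbb E_a|\gamma|^2|r|^2\le C\mathbb E_a|\gamma|^2$, and (14) applies.

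#### A.2.3 The lower bound on the kernel noise

Only the saturating case needs proof.

*Positivity of $\mathcal K(\mathcal X,\mathcal X)$.* This is a known type of statement [18], with a short proof here. The inputs are distinct, since $\lambda>0$. Suppose that the limiting preactivations in some layer are $\zeta_j+b$, where the $\zeta_j$ are almost surely distinct and $b$ is the independent bias. This holds in the first layer. If $\sum\alpha_j\phi(\zeta_j+b)=0$ almost surely, differentiate in $b$ and take Fourier transforms. Since $\int\phi'>0$, we get $\sum\alpha_je^{i\omega\zeta_j}=0$ for small $\omega$, so $\alpha=0$. The next covariance is therefore positive definite, and the argument iterates.

*Removing bad events.* Let $\mathcal B$ be the set where one of the following conditions fails: $\theta\in\mathcal G$, $|\hat c-\bar c|\le\varepsilon^{1/2}$, and $(X_j\cdot X_k)_{j,k}\succeq c_0I$. The entries of $\Theta_\theta-\bar\Theta$ and the scalars $X_j\cdot X_k-\mathcal K(x_j,x_k)$ are $\prec\varepsilon$, and $r\prec1$. Together with Lemma A.4, this shows that the $1/2$-neighborhood $\mathcal B'$ of $\mathcal B$ is negligible.

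We claim that, for each fixed $C$,

$$\mathbb E\big[1_{\mathcal B}(h+|\theta|)^C(|\gamma|^2+|d|^2)\big]=(1+\nu^2)\,O(h^{-\infty}).\tag{20}$$

Some care is needed because $R$ may be arbitrarily large compared with $h$. By (16) and (17),

$$|\gamma|+|d|\le(h+|\theta|)^{C'}\Big(1+\max_j|\xi\cdot\xi_j|\sum_i\phi'(w_i\cdot\xi)\Big).$$

Consider the standard normal coordinate $n=w_i\cdot\xi/R$, with density $\mathfrak p$, and fix all orthogonal coordinates. If $\theta\in\mathcal B$, the interval of length $1/2$ that starts at $n$ and points toward zero lies in $\mathcal B'$. On it the density is at least a constant times $\mathfrak p(n)$. Hence

$$\mathfrak p(n)1_{\mathcal B}(h+|\theta|)^C\le C'\int\mathfrak p\,1_{\mathcal B'}(h+|\theta|)^C\,dn'.$$

Multiply by $\phi'(Rn)^2$, whose integral over $n$ is at most $C/R$, and integrate over all coordinates. Summing over $i$ gives (20).

By (14) and (18)–(20),

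$$\sqrt{\mathbb V^{\rm ker}}\ge\|\gamma\cdot\bar c\|_{L^2}-C\varepsilon-C\varepsilon^{3/2}\nu.\tag{21}$$

*Projection on linear functions of $a$.* Let $\beta_j=\nabla_a\bar c_j=-\sum_k(\bar\Theta^{-1})_{jk}X_k$. Given $W$, the $L^2$ norm of $\gamma\cdot\bar c$ is at least the length of

$$\mathbb E_a\nabla_a(\gamma\cdot\bar c)=\sum_jd_j\beta_j+\sum_j(H_j+H_j^T)\beta_j.$$

Outside $\mathcal B$, the first sum has length at least $c_0|d|$. The second sum is $O_2(\varepsilon^2(1+\nu))$ by (14). Using (20) and then (15), we obtain

$$\|\gamma\cdot\bar c\|_{L^2}\ge c_0\max_j\|u_j\|_{L^2}-C\varepsilon-C\varepsilon^2\nu.\tag{22}$$

Finally, $u_j$ is an average of independent terms and $\mathbb E\operatorname{tr}H_j^1=O(1)$, so

$$h\,\mathbb Eu_j^2\ge\sigma^4(\xi\cdot\xi_j)^2\,\mathbb E\big[\phi'(w\cdot\xi)^2\phi'(w\cdot\xi_j)^2\big]-C.$$

The event $\{|w\cdot\xi|\le1,\ |w|\le2\}$ has probability at least $c_0/R$, and both derivatives are bounded below on it. Thus $\max_j\|u_j\|_{L^2}\ge\varepsilon(c_0\nu-C)$. With (21) and (22), this gives $\sqrt{\mathbb V^{\rm ker}}\ge\varepsilon(c_0\nu-C)$ for large $h$, which implies the lower bound in (2). ∎

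### A.3 Further remarks

#### A.3.1 Optimality of the rate

The order $1/h$ in (3) is attained already at $t=0$. Take $L=3$ and $\phi=\operatorname{erf}$. The initial variance at $x$ is $\mathbb E\Psi(|X_*^1|^2)$, where

$$\Psi(v)=1+\frac{2\sigma^2}\pi\arcsin\frac{2v}{1+2v}.$$

We have $\Psi''<0$ on $[1,1+\sigma^2]$. The variable $|X_*^1|^2$ takes values in this interval, its mean does not depend on $h$, and its variance is a positive multiple of $1/h$. Hence $\mathbb V_0^{\rm gp}(x)-\mathbb V[f_0(x)]\ge c_0/h$.

#### A.3.2 The motion of the kernel at a fixed input

For a fixed $x$, the kernel $\Theta_\theta(x,x_j)$ is an even program scalar. Its derivative along the field (8) therefore lies in $\mathcal P_2$. Since the coefficients are bounded in $t$, Lemmas A.3 and A.4 give

$$\sup_t|\Theta_{\theta_t}(x,x_j)-\Theta_{\theta_0}(x,x_j)|=O_p(1/h).$$

This is the hypothesis of [4, Proposition 2.3], so its fixed-input conclusion $\sup_t|f_t(x)-f_t^{\rm lin}(x)|=O_p(1/h)$ holds under our assumptions. Up to logarithms, this rate of kernel motion is due to Huang and Yau [7], and we do not count it among our contributions.
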